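# The Price of Heterogeneity in Federated Reinforcement Learning Is the Value of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Reinforcement Learning (FRL), clients with different dynamics train one shared policy. Global guarantees for this problem typically contain an error floor that grows with the heterogeneity. We determine exactly how low an efficient algorithm can push this floor, under every heterogeneity assumption that respects data processing. This includes all total variation, KL, likelihood-ratio and cluster assumptions. For any fixed number of clients, discount factor and Lipschitz objective, the optimal floor for Markov policies equals the largest advantage that a history-dependent policy can have over them under the assumption. One algorithm, FedFold, attains this floor without knowing the assumption, and improving on it is NP-hard. The same principle gives the exact threshold for approximating the best stationary value. As consequences, the best approximation ratio for $N$ arbitrary clients is exactly $1/N$, and at low heterogeneity tabular federated PPO is optimal among efficient algorithms, leading constant included, with either actor-critic update order.

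## 1 Introduction

Convergence theory for FRL has developed quickly. QAvg and PAvg converge up to an error proportional to the heterogeneity of the environments [11]. Errors of the same kind appear for FedSARSA [24] and for federated softmax policy gradient [13]. Momentum methods tolerate arbitrary heterogeneity but only reach stationary points [21]. FedNPG reaches the global optimum when the clients differ in their rewards alone [23]. Xie and Song [22] proposed FedRAC, which reverses the actor-critic update order of Proximal Policy Optimization (PPO). Their bound has no explicit heterogeneity term, but it needs the critic to approximate a target weighted by the state visitation of the unknown optimal policy.

Much less is known about what cannot be done. Exact optimization of a shared policy is NP-hard [20], and for the worst-client objective this holds with two clients [14]. Hardness of approximation is known when the number of environments grows with the input [3], and for general partially observable problems [15]. These results do not give the best achievable error for a given number of clients and a given level of heterogeneity. Separately, policies with memory are known to outperform memoryless ones in FRL [13], and the analogous gap in games has been studied as the value of recall [2].

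This leaves the question behind the work above: *given an assumption on how the clients differ, what is the smallest error that any efficient algorithm can guarantee?* We show that the answer is the value of memory. Our contributions are the following.

- We prove that every gap between history-dependent and memoryless policies can be turned into an NP-hardness gap of the same size. The reduction preserves the number of clients, the discount factor and the heterogeneity assumption.

- We give a matching algorithm, FedFold. It outputs a Markov policy whose guarantee is optimal for all heterogeneity assumptions at once. For stationary policies, we obtain the exact threshold for approximating the optimal value.

- We evaluate the threshold in the main cases. Under arbitrary heterogeneity, no efficient algorithm has a better worst-case ratio than training on one client. Every nontrivial assumption on the kernels leaves a positive floor. Under a small total variation bound, we find the floor with its sharp constant and show that PPO attains it with either update order.

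The form of the theorem is inspired by constraint satisfaction. There, Raghavendra [17] converted integrality gaps into Unique-Games hardness, and Raghavendra and Steurer [18] matched them by folding an instance to constant size. Dobzinski and Vondrák [5] converted symmetry gaps in submodular optimization into computational hardness. Our reduction is different: it uses Label Cover to generate one-time pads.

## 2 Problem Formulation

This section defines the policy classes, the heterogeneity assumptions and the value of memory.

### 2.1 RL Problem and Policy Classes

Fix $N\ge2$ and $\gamma\in(0,1)$. A *network* is a tuple $M=(\mathcal S,\mathcal A,\mu,(P_n,r_n)_{n\in[N]})$. The finite state set $\mathcal S$, the finite action set $\mathcal A$ and the known initial distribution $\mu$ are shared. Client $n$ has a kernel $P_n$ and a reward $r_n:\mathcal S\times\mathcal A\to[0,1]$. All numerical data are rational. The normalized return of client $n$ is

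$$\eta_n(\pi)=(1-\gamma)\,\mathbb E_{\mu,\pi,P_n}\sum_{t\ge0}\gamma^t r_n(s_t,a_t)\in[0,1].$$

We consider three classes of randomized policies. A *stationary* policy (sta) sees $s_t$. A *Markov* policy (mar) sees $(t,s_t)$. A *history-dependent* policy (his) sees $(s_0,a_0,\dots,s_t)$. No policy is told $n$.

### 2.2 FRL Problem

Write $\eta=(\eta_1,\dots,\eta_N)$. The clients maximize $f(\pi)=\Phi(\eta(\pi))$, where $\Phi:[0,1]^N\to\mathbb R$ is fixed, computable and 1-Lipschitz in the maximum norm. The standard FRL objective is $\sum_nq_n\eta_n$ for a positive rational probability vector $q$. Another example is $\min_n\eta_n$. Let $F_\Pi(M)$ be the supremum of $f$ over the class $\Pi$.

**Definition 2.1** (Heterogeneity Model). A *local tuple* $(r;p_1,\dots,p_N)$ consists of $r\in[0,1]^N$ and $N$ distributions on a common finite set. A *heterogeneity model* $\mathcal K$ is a nonempty set of local tuples such that

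$$(r;p_1,\dots,p_N)\in\mathcal K\ \Longrightarrow\ (r;p_1W,\dots,p_NW)\in\mathcal K$$

for every rational stochastic matrix $W$, not necessarily square. We write $M\in\mathcal K$ if, at every $(s,a)$, the clients' rewards and next-state distributions form a tuple in $\mathcal K$.

The condition says that common post-processing does not make clients more different. It holds for bounds on total variation (TV), KL, $\chi^2$ or Hellinger divergence, for bounded likelihood ratios, and for clusters of identical clients. It also holds for any combination of these with any constraint on the reward vector.

**Definition 2.2** (Value of Memory). For $\Pi\in\{\mathrm{sta},\mathrm{mar}\}$, let

$$G_\Pi(c)=\inf\{F_\Pi(M):M\in\mathcal K,\ F_{\rm his}(M)\ge c\},\qquad \Delta_\Pi=\sup_{M\in\mathcal K}\big(F_{\rm his}(M)-F_\Pi(M)\big),$$

with $\inf\emptyset=\infty$.

The curve $G_\Pi$ is nondecreasing and satisfies $G_\Pi(c)\ge c-\Delta_\Pi$. Neither quantity refers to computation.

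## 3 Federated Policy Optimization with Folded State Spaces

FedFold groups the states into a bounded number of types and optimizes a policy over types. Section 3.1 describes the parameterization, Sections 3.2 and 3.3 describe the two phases, and Section 3.4 assembles them.

### 3.1 Type-Based Parameterization

Fix a rational accuracy $\delta\in(0,1)$. Let $T$ be the least integer with $\gamma^T\le\delta/8$, and put $\epsilon=(1-\gamma)\delta/8$. We construct maps $\tau_T,\dots,\tau_0$ on $\mathcal S$. We call $\tau_t(s)$ the *type* of $s$ at time $t$, and write $\mathcal T_t$ for the image of $\tau_t$. The map $\tau_T$ is constant.

Given $\tau_{t+1}$, put $D_t=\lceil2|\mathcal T_{t+1}|/\epsilon\rceil$. A *profile* is a tuple $(\hat r_n,\hat p_n)_{n\in[N]}$, where $\hat r_n\in[0,1]$, $\hat p_n$ is a distribution on $\mathcal T_{t+1}$, and all entries are multiples of $1/D_t$. Each pair $(s,a)$ receives a profile $\psi_t(s,a)$, and we set

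$$\tau_t(s)=\{\psi_t(s,a):a\in\mathcal A\}.\tag{1}$$

There are at most $(D_t+1)^{N(|\mathcal T_{t+1}|+1)}$ profiles. By backward induction, the numbers of profiles and types are bounded in terms of $N,\gamma,\delta$ alone.

### 3.2 Policy Evaluation

Client $n$ supplies the $n$-th component of $\psi_t(s,a)$. We require

$$|\hat r_n-r_n(s,a)|\le\epsilon,\qquad \mathrm{TV}\big(\hat p_n,\ \mathrm{Law}(\tau_{t+1}(s'))\big)\le\epsilon\quad\text{for }s'\sim P_n(\cdot|s,a).\tag{2}$$

A client that knows its kernel rounds the exact distribution. A client that has a simulator rounds an empirical distribution of fresh samples. These reports act as a critic for all type-based policies at once.

### 3.3 Policy Improvement

The reports define a *folded network* with horizon $T$. Its states at time $t$ are the types in $\mathcal T_t$, and it starts at $\tau_0(s_0)$ with $s_0\sim\mu$. The actions at a type $\tau$ are the profiles $\psi\in\tau$. Under $\psi=(\hat r_n,\hat p_n)_n$, client $n$ receives $\hat r_n$ and moves according to $\hat p_n$.

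For a Markov policy $\rho=(\rho_t(\cdot|\tau))$ of this network, let

$$\hat\eta_n(\rho)=(1-\gamma)\sum_{t<T}\gamma^t\,\mathbb E[\hat r_n\text{ at time }t].$$

Changing every $\rho_t(\cdot|\tau)$ by at most $\beta$ in TV changes $\hat\eta_n$ by at most $T\beta$. A grid search of bounded size therefore finds $\hat\rho$ with

$$\Phi(\hat\eta(\hat\rho))\ge\max_\rho\Phi(\hat\eta(\rho))-\delta/4.\tag{3}$$

### 3.4 FedFold

**Algorithm 1** (FedFold).

1. Let $\tau_T$ be constant.
2. For $t=T-1,\dots,0$:
   - The server broadcasts $\tau_{t+1}$.
   - Each client uploads its report (2) for every $(s,a)$.
   - The server forms $\psi_t$ and $\tau_t$ by (1).
3. The server computes $\hat\rho$ satisfying (3).
4. Output the following Markov policy. At time $t<T$ in state $s$, draw $\psi\sim\hat\rho_t(\cdot|\tau_t(s))$ and play an action $a$ with $\psi_t(s,a)=\psi$. From time $T$ on, play a fixed action.

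The types form an approximate bisimulation in the spirit of [9], taken jointly over the clients. For a single MDP, such an aggregation nearly preserves the optimal value. In FRL it can lose much of the value, because two states with identical futures may carry different information about $n$. The next section shows that no efficient algorithm avoids this loss in the worst case.

## 4 Theoretical Analysis

Section 4.1 constructs networks in which carrying information from one step to the next is NP-hard. Section 4.2 analyzes folding, and Section 4.3 combines the two.

Both parts use *networks with signals*. Here the kernels $P_n(s',y|s,a)$ also emit a signal $y$ from a finite set $\mathcal Y$. History-dependent policies see all past signals, while stationary and Markov policies see none. Membership in $\mathcal K$ refers to the joint laws of $(s',y)$. Networks have no signals unless we say so, and in particular those in Definition 2.2 have none.

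### 4.1 Information Propagation

**Definition 4.1** (Key Source). A *key source* consists of finite sets $U,V,\Lambda,\Sigma$, a distribution $\omega$ on $U$, and a channel $\Gamma(v,k|u,\ell)$ from $U\times\Lambda$ to $V\times\Sigma$ whose $v$-marginal does not depend on $\ell$. Let $\omega'$ be the law of $v$ when $u\sim\omega$.

- The source is *open* if there are maps $\ell^*:U\to\Lambda$ and $k^*:V\to\Sigma$ such that $k=k^*(v)$ almost surely whenever $\ell=\ell^*(u)$.

- The source is *$(b,R,\xi)$-sealed* if the following holds for every random triple $(u,\ell,B)$ in which $u\sim\omega$ and $B$ takes at most $b$ values. Given the triple, draw $(v,k)\sim\Gamma(\cdot|u,\ell)$ and an independent uniform function $h:\Sigma\to\mathbb Z_R$. Then

$$\mathrm{TV}\big(\mathrm{Law}(B,v,h,h(k)),\ \mathrm{Law}(B)\otimes\omega'\otimes\mathrm{Unif}\otimes\mathrm{Unif}\big)\le\xi.\tag{4}$$

Think of a sender who sees $u$ and chooses $\ell$, and a receiver who sees $(v,h)$. With an open source, the receiver can compute the pad $h(k)$. With a sealed source, the pad looks uniform even if the sender also leaks $B$.

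**Lemma 4.2** (Hard Key Sources). *For fixed $b,R$ and $\xi>0$, there is a polynomial-time map from 3-CNF formulas to key sources with $|\Lambda|$ and $|\Sigma|$ bounded by a constant. The source is open if the formula is satisfiable, and $(b,R,\xi)$-sealed otherwise.*

The proof is in Appendix A. We use the lemma to let a policy write a message into the next state, encrypted with a fresh pad. If the source is open, a stationary policy can pass its history forward. If it is sealed, the messages are useless.

**Lemma 4.3** (Encrypted Memory). *Let $M\in\mathcal K$ be a fixed network, possibly with signals, and let $\delta\in(0,1)$. There is a polynomial-time map from 3-CNF formulas $\varphi$ to networks $M_\varphi\in\mathcal K$ without signals such that the following hold.*

1. *If $\varphi$ is satisfiable, then for every history-dependent $\sigma$ on $M$, some stationary $\pi$ on $M_\varphi$ has $\|\eta(\pi)-\eta(\sigma)\|_\infty\le\delta$.*

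2. *If $\varphi$ is unsatisfiable, then for every Markov $\pi$ on $M_\varphi$, some Markov $\bar\pi$ on $M$ has $\|\eta(\pi)-\eta(\bar\pi)\|_\infty\le\delta$. If $\pi$ is stationary, so is $\bar\pi$.*

*Moreover, signals do not increase the value of memory:*

$$F_\Pi(M)\ge G_\Pi(F_{\rm his}(M)),\qquad\Pi\in\{\mathrm{sta},\mathrm{mar}\}.\tag{5}$$

Appendix B gives the construction and the proof.

**Remark 4.4.** The hardness does not come from exploration. In $M_\varphi$, the state distribution of every policy at every time is at most $R/\min_s\mu(s)$ times the initial distribution, where $R$ is independent of $\varphi$ (Appendix B). One can always give $\mu$ full support at an arbitrarily small cost in the returns.

### 4.2 Aggregation Error

To analyze FedFold, we merge all states of one type and allow the policy to *claim* to be in any of them. The true next state is emitted as a signal. A policy with memory can claim truthfully, so it loses nothing. A Markov policy can do essentially no better than in the folded network, because all states of one type offer the same profiles.

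**Lemma 4.5** (Aggregation Error). *Let $M\in\mathcal K$ and suppose that all reports satisfy (2). There is a network with signals $M^\flat\in\mathcal K$ such that $F_{\rm his}(M^\flat)\ge F_{\rm his}(M)$ and the output $\pi$ of FedFold satisfies*

$$f(\pi)\ge F_{\rm mar}(M^\flat)-\delta.$$

The proof is in Appendix C.

### 4.3 Exact Approximation Threshold

**Theorem 4.6** (The Price of Heterogeneity). *Fix $N$, $\gamma$, $\Phi$, a heterogeneity model $\mathcal K$, a class $\Pi\in\{\mathrm{sta},\mathrm{mar}\}$ and $\delta\in(0,1)$.*

*(a) **Hardness.** For every $c$ with $G_\Pi(c)<\infty$, there is a polynomial-time reduction from 3-SAT to networks in $\mathcal K$ under which*

$$\text{satisfiable}\Rightarrow F_\Pi\ge c-\delta,\qquad\text{unsatisfiable}\Rightarrow F_\Pi\le G_\Pi(c)+\delta.$$

*(b) **Decision.** For every $c$, a polynomial-time algorithm distinguishes networks in $\mathcal K$ with $F_\Pi\ge c+\delta$ from those with $F_\Pi<G_\Pi(c)$.*

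*(c) **Learning.** For every $M\in\mathcal K$, with probability at least $1-p$, FedFold outputs a Markov policy with*

$$f(\pi)\ge G_{\rm mar}(F_{\rm his}(M))-\delta\ge F_{\rm his}(M)-\Delta_{\rm mar}-\delta.$$

*It uses $T$ rounds. Each client sends at most $C|\mathcal S||\mathcal A|$ bits and draws at most $C|\mathcal S||\mathcal A|\log(2|\mathcal S||\mathcal A|/p)$ samples, where $C=C(N,\gamma,\delta)$. It runs in polynomial time, and it is deterministic if the clients know their kernels.*

*(d) **Optimality.** Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds $\pi\in\Pi$ with $f(\pi)\ge F_\Pi(M)-\Delta_\Pi+\delta$ for every $M\in\mathcal K$.*

The proof is in Appendix D. Part (d) extends to randomized and simulator-based algorithms if $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

By (c) and (d), the infimum of the errors that efficient algorithms can guarantee for Markov policies is exactly $\Delta_{\rm mar}$. The benchmark in (d) is the best *memoryless* policy. So the value of memory determines the complexity of a problem in which neither the algorithm's policy nor its competitor has memory.

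The theorem also describes the whole curve. Under the promise $F_\Pi\ge c$, the threshold is $G_\Pi(c)$ at every point where this curve is finite and continuous. By monotonicity, it has at most countably many discontinuities.

## 5 Case Studies

Theorem 4.6 reduces hardness proofs to calculations on small examples. We carry these out for three settings. Throughout this section the clients share one reward function, as in [22], and $f=\sum_nq_n\eta_n$ unless stated otherwise.

### 5.1 Arbitrary Heterogeneity

**Corollary 5.1** (Training on One Client Is Optimal). *Let the kernels be unrestricted, let $\Pi\in\{\mathrm{sta},\mathrm{mar}\}$, and let $\delta>0$.*

1. *For all $N$, $q$ and $\gamma$, the optimal policy of one of the clients achieves $f\ge F_\Pi/N$. It is NP-hard to find $\pi\in\Pi$ with $f(\pi)\ge(1/N+\delta)F_\Pi$. This remains true if one deterministic stationary policy is promised to be optimal for every client.*

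2. *For two clients and $f=\min(\eta_1,\eta_2)$, there is a $\gamma$ for which it is NP-hard to distinguish $F_\Pi\ge1-\delta$ from $F_\Pi\le\delta$.*

The proof is in Appendix E. Part 2 strengthens the hardness of exact optimization in [14] to essentially the largest possible gap.

### 5.2 No Assumption Removes the Floor

**Corollary 5.2** (Dichotomy). *Let $\mathcal K$ allow every common reward in $[0,1]$ and otherwise constrain only the kernels. If $\mathcal K$ forces $p_1=\dots=p_N$, then $\Delta_{\rm sta}=0$. In every other case, $\Delta_{\rm sta}\ge\Delta_{\rm mar}>0$.*

This is also proved in Appendix E. Unless $\mathrm P=\mathrm{NP}$, no efficient method with memoryless policies is immune to heterogeneity under any positive divergence bound.

### 5.3 Comparison of the Two Update Orders

Let $\mathcal K$ require $\mathrm{TV}(p_n,p_{n'})\le\kappa$ for all $n,n'$, where $\kappa>0$ is rational. Put

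$$\lambda=\frac{\gamma\kappa}{1-\gamma},\qquad w=1-\sum_nq_n^2.$$

Consider KL-penalized PPO with a tabular softmax actor and $|\mathcal A|\ge2$. Its exact local step adds $\alpha$ times the critic to the logits, and the server averages both logits and critics. Let $\pi_j$ be the policy with logits $\theta^j$, where $\theta^0=0$. Let $g_j\in[0,1]^{\mathcal S\times\mathcal A}$ be the averaged estimate of the normalized action values $Q_n^{\pi_j}$, and set $g_{-1}=0$. The two orders studied in [22] become

$$\text{critic first: }\ \theta^{j+1}=\theta^j+\alpha g_j,\qquad\text{actor first (FedRAC): }\ \theta^{j+1}=\theta^j+\alpha g_{j-1}.$$

**Theorem 5.3** (Sharp Floor at Low Heterogeneity). *Suppose that $\|g_j-\sum_nq_nQ_n^{\pi_j}\|_\infty\le\epsilon_Q$ for all $j$, and let $\alpha=\sqrt{\log|\mathcal A|/J}$. With either order,*

$$F_{\rm his}(M)-\frac1J\sum_{j<J}f(\pi_j)\le2w\lambda^2+\frac{3\sqrt{\log|\mathcal A|/J}+2\epsilon_Q}{1-\gamma}.\tag{6}$$

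*If $x=\kappa/(1-\gamma)<1/8$, then*

$$(2w-13x^{1/3})\,\lambda^2\le\Delta_{\rm mar}\le\Delta_{\rm sta}\le2w\lambda^2.\tag{7}$$

The proof is in Appendix F. By Theorem 4.6(d), as $x\to0$ both orders attain the smallest floor available to any efficient algorithm, with the exact leading constant, for every $N$ and $q$. In this tabular setting, the update order does not affect the leading worst-case error.

## 6 Conclusions and Limitations

We characterized the error that heterogeneity forces on efficient FRL algorithms. For every assumption that respects data processing, it equals the value of memory under that assumption. The two standard regimes have simple optimal algorithms: PPO when heterogeneity is small, and single-client training when it is unrestricted.

Three limitations remain. First, the constant $C$ of FedFold is a tower of exponentials of height $O(T)$. FedFold locates the threshold but is not practical, and we report no experiments. Second, for stationary policies under a general model we prove the exact threshold for the decision problem, while our general learning algorithm outputs a time-dependent policy. We give matching stationary algorithms only in Sections 5.1 and 5.3. Third, assumptions that use the geometry of the state space or link different states, such as Wasserstein bounds or linear features, fall outside Definition 2.1.

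## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[2] R. E. Berker, E. Tewolde, I. Anagnostides, T. Sandholm, V. Conitzer. The value of recall in extensive-form games. arXiv:2412.19659.

[3] W. Brown. Learning in multi-player stochastic games. arXiv:2210.14280.

[4] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] S. Dobzinski, J. Vondrák. From query complexity to computational complexity. *STOC*, 2012.

[6] Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. *SIAM J. Comput.*, 2008.

[7] E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.

[8] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

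[9] N. Ferns, P. Panangaden, D. Precup. Metrics for finite Markov decision processes. *UAI*, 2004.

[10] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

[11] H. Jin, Y. Peng, W. Yang, S. Wang, Z. Zhang. Federated reinforcement learning with environment heterogeneity. *AISTATS*, 2022.

[12] D. Koller, N. Megiddo, B. von Stengel. Fast algorithms for finding randomized strategies in game trees. *STOC*, 1994.

[13] S. Labbi, P. Mangold, D. Tiapkin, E. Moulines. On global convergence rates for federated softmax policy gradient under heterogeneous environments. *AISTATS*, 2026. arXiv:2505.23459.

[14] Y. Li. Computational hardness of static distributionally robust Markov decision processes. arXiv:2511.02224.

[15] C. Lusena, J. Goldsmith, M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 2001.

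[16] D. Moshkovitz. Parallel repetition from fortification. *FOCS*, 2014.

[17] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

[18] P. Raghavendra, D. Steurer. How to round any CSP. *FOCS*, 2009.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[20] L. Steimle, D. Kaufman, B. Denton. Multi-model Markov decision processes. *IISE Transactions*, 2021.

[21] H. Wang, S. He, Z. Zhang, F. Miao, J. Anderson. Momentum for the win: Collaborative federated reinforcement learning across heterogeneous environments. *ICML*, 2024.

[22] Z. Xie, S. Song. The actor-critic update order matters for PPO in federated reinforcement learning. arXiv:2506.01261.

[23] T. Yang, S. Cen, Y. Wei, Y. Chen, Y. Chi. Federated natural policy gradient and actor critic methods for multi-task reinforcement learning. *NeurIPS*, 2024.

[24] C. Zhang, H. Wang, A. Mitra, J. Anderson. Finite-time analysis of on-policy heterogeneous federated reinforcement learning. arXiv:2401.15273.

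# APPENDICES

## A Proof of Lemma 4.2

A *Label Cover* instance consists of a bipartite multigraph $(U_0,V,E)$ without isolated vertices, alphabets $\Lambda_0$ and $\Sigma$, and a map $\phi_e:\Lambda_0\to\Sigma$ for each edge. Its value is the maximum, over labelings $\ell:U_0\to\Lambda_0$ and $g:V\to\Sigma$, of the fraction of edges $e=(u,v)$ with $\phi_e(\ell(u))=g(v)$.

**Proposition A.1** ([1, 19]). *For every $\zeta>0$, there is a polynomial-time reduction from 3-SAT to Label Cover with alphabet sizes depending only on $\zeta$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\zeta$.*

We also need the leftover hash lemma with side information [6, 10]. We include its short proof.

**Lemma A.2.** *Let $(X,k)$ be a random pair with $k\in\Sigma$, and suppose that $\Pr[k=g(X)]\le\beta$ for every function $g$. If $h:\Sigma\to\mathbb Z_R$ is uniform and independent of $(X,k)$, then $(X,h,h(k))$ is within $\frac12\sqrt{R\beta}$ in TV of $\mathrm{Law}(X)\otimes\mathrm{Unif}\otimes\mathrm{Unif}$.*

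*Proof.* Condition on $X$, and let $p_X$ be the conditional law of $k$. For $z\in\mathbb Z_R$, the variable $Y_z=\sum_kp_X(k)\mathbf 1\{h(k)=z\}$ has mean $1/R$. Its variance is at most $\sum_kp_X(k)^2/R\le\max_kp_X(k)/R$. The conditional distance is therefore

$$\tfrac12\sum_z\mathbb E_h|Y_z-1/R|\le\tfrac12\sqrt{R\max_kp_X(k)}.$$

Since $\mathbb E\max_kp_X(k)\le\beta$, Jensen's inequality finishes the proof. ∎

The construction below applies random functions to labels, as partition systems do [8]. It also hides each question in a tuple, as fortification does [16].

*Proof of Lemma 4.2.* Choose $\zeta$ and $L$ so that

$$\tfrac12\sqrt{Rb\zeta}\le\xi/2,\qquad\sqrt{\log b/(2L)}\le\xi/2.$$

Take the instance from Proposition A.1, and let $\omega_0$ be the law of the left endpoint of a uniform edge. Set $U=U_0^L$, $\omega=\omega_0^{\otimes L}$ and $\Lambda=\Lambda_0^L$.

On input $(u,\ell)$, the channel picks $i\in[L]$ uniformly and then a uniform edge $e$ at $u_i$. It outputs the right endpoint $v$ of $e$ and the key $k=\phi_e(\ell_i)$. This source has polynomial size. If the instance has value 1, a satisfying labeling applied coordinatewise shows that the source is open.

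Suppose now that the value is at most $\zeta$, and let $(u,\ell,B)$ be as in Definition 4.1. Given $i$, the edge $e$ is uniform on $E$, and it is independent of $\ell_i$ conditionally on $u_i$. So $\ell_i$ acts as a randomized labeling of $U_0$, and $\Pr[k=g(v)]\le\zeta$ for every $g:V\to\Sigma$.

A union bound over the values of $B$ gives $\Pr[k=g(B,v)]\le b\zeta$ for every $g$. By Lemma A.2, the tuple $(B,v,h,h(k))$ is within $\xi/2$ of $\mathrm{Law}(B,v)\otimes\mathrm{Unif}\otimes\mathrm{Unif}$.

It remains to decouple $B$ from $v$. The coordinates $u_i$ are independent, so the mutual informations satisfy

$$\sum_iI(B;u_i)\le I(B;u)\le\log b.$$

Given $i$, the vertex $v$ is obtained from $u_i$ by a fixed channel and has law $\omega'$. Convexity of TV, data processing and Pinsker's inequality give

$$\mathrm{TV}\big(\mathrm{Law}(B,v),\mathrm{Law}(B)\otimes\omega'\big)\le\frac1L\sum_i\sqrt{I(B;u_i)/2}\le\sqrt{\frac{\log b}{2L}}\le\frac\xi2.$$

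The triangle inequality yields (4). ∎

## B Proof of Lemma 4.3

**Parameters.** Choose $T_0$ with $\gamma^{T_0}\le\delta/2$. Let $\mathcal W$ be the set of pairs $(H,a)$, where $a\in\mathcal A$ and $H=(s_0,a_0,y_1,s_1,\dots,y_t,s_t)$ is a history of $M$ with $t<T_0$. These pairs are the *messages*.

Choose an integer $R\ge2|\mathcal W||\mathcal Y|/\delta$ and an injection $\langle\cdot,\cdot\rangle:\mathcal W\times\mathcal Y\to\mathbb Z_R$. Put $b=|\mathcal A||\mathcal W|$ and $\xi=(1-\gamma)\delta$. None of these depends on $\varphi$.

**Construction.** Given a key source, we define a network without signals. Its states are

$$(s,x),\qquad s\in\mathcal S,\quad x=(u,v,h,z)\in U\times V\times\mathbb Z_R^\Sigma\times\mathbb Z_R.$$

Let $\nu=\omega\otimes\omega'\otimes\mathrm{Unif}\otimes\mathrm{Unif}$. The initial distribution is $\mu\otimes\nu$. The actions are triples $(a,m,\ell)\in\mathcal A\times\mathcal W\times\Lambda$, and client $n$ receives $r_n(s,a)$.

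To make a transition, draw independently

$$(s',y)\sim P_n(\cdot|s,a),\quad(v',k)\sim\Gamma(\cdot|u,\ell),\quad u'\sim\omega,\quad h'\sim\mathrm{Unif},$$

and move to

$$\big(s',\ u',\ v',\ h',\ z'\big),\qquad z'=\langle m,y\rangle+h'(k).\tag{8}$$

For a fixed state and action, the next state is obtained from $(s',y)$ through a rational stochastic matrix that does not depend on $n$. Hence the new network lies in $\mathcal K$.

Let $M_\varphi$ be this network for the source of Lemma 4.2. It can be written down in polynomial time because $R$ and $|\Sigma|$ are constants.

**Proof of part 1.** The source is open. Define a stationary policy at $(s,u,v,h,z)$ as follows.

- Compute $d=z-h(k^*(v))$.
- If $d=\langle m,y\rangle$ for some $(m,y)$, let $H$ be the history $(m,y,s)$. Otherwise let $H=(s)$.
- Draw $a\sim\sigma(\cdot|H)$ and play $(a,(H,a),\ell^*(u))$. If $(H,a)\notin\mathcal W$, use an arbitrary message instead.

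At time 0, $d$ is uniform and independent of $s_0$. With probability at least $1-\delta/2$ it lies outside the image of the injection, and then $H=(s_0)$.

Condition on this event. Openness gives $k=k^*(v')$ at every transition, so each ciphertext (8) is decoded correctly. By induction, $H$ is the true history of $M$ at all times $t<T_0$. The first $T_0$ pairs $(s_t,a_t)$ therefore have the same law as under $\sigma$, for every client. The returns differ by at most $\delta/2+\gamma^{T_0}\le\delta$.

**Proof of part 2.** This argument uses only that the source is $(b,R,\xi)$-sealed. Given $\pi$, define

$$\bar\pi_t(a|s)=\mathbb E_{x\sim\nu}\sum_{m,\ell}\pi_t(a,m,\ell\,|\,s,x).$$

This policy is stationary if $\pi$ is.

Fix $n,t,s$. Draw $x\sim\nu$ and $(a,m,\ell)\sim\pi_t(\cdot|s,x)$, and put $B=(a,m)$. By (4), the tuple $(B,v',h',h'(k))$ is within $\xi$ of the product law. The next state is a randomized function of this tuple: draw $(s',y)$ and $u'$, and apply (8).

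Under the product law, the pad is uniform and independent of $(B,v',h',s',y,u')$. The same is then true of $z'$. Consequently, the true law of the next state is within $\xi$ of

$$\Big(\sum_{a,y}\bar\pi_t(a|s)P_n(\cdot,y|s,a)\Big)\otimes\nu.$$

Let $\bar\mu_{n,t}$ be the law of $s_t$ in $M$ under $\bar\pi$ for client $n$. Averaging over $s$ shows that one step of $\pi$ maps $\bar\mu_{n,t}\otimes\nu$ to within $\xi$ of $\bar\mu_{n,t+1}\otimes\nu$. Markov kernels contract TV, so by induction the state at time $t$ is within $t\xi$ of $\bar\mu_{n,t}\otimes\nu$.

The laws of $(s_t,a_t)$ in the two networks are thus within $t\xi$ of each other, and

$$|\eta_n(\pi)-\eta_n(\bar\pi)|\le(1-\gamma)\sum_t\gamma^tt\xi=\frac{\gamma\xi}{1-\gamma}\le\delta.$$

**Proof of (5).** Apply the construction to a different source. Let $U=\Sigma$, let $\omega$ be uniform, let $V$ and $\Lambda$ be singletons, and set $k=u$. Then $\Pr[k=g(B)]\le b/|U|$ for every $g$. By Lemma A.2, the source is $(b,R,\xi)$-sealed once $|U|\ge Rb/(4\xi^2)$.

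Call the resulting network $M_0\in\mathcal K$. The proof of part 2 gives $F_\Pi(M_0)\le F_\Pi(M)+\delta$.

A history-dependent policy on $M_0$ sees the key $u$ in the previous state. It can recover every signal from $z'-h'(u)=\langle m,y\rangle$, and so it can run any history-dependent policy of $M$ exactly. Hence $F_{\rm his}(M_0)\ge F_{\rm his}(M)$, and

$$G_\Pi(F_{\rm his}(M))\le F_\Pi(M_0)\le F_\Pi(M)+\delta.$$

Letting $\delta\to0$ proves (5). ∎

For Remark 4.4, note that $(u,v,h)$ has law $\omega\otimes\omega'\otimes\mathrm{Unif}$ at every time and under every policy. The probability of any state $(s,x)$ is therefore at most $R\,\nu(x)$, while its initial probability is $\mu(s)\nu(x)$.

## C Proof of Lemma 4.5

We first record a simulation bound.

**Lemma C.1.** *Fix a client $n$ and a policy $\rho$ of the folded network. Consider a process of types $X_t$, profiles $\Psi_t$ and rewards in $[0,1]$, where $X_0$ has the initial law of the folded network. Suppose that for each $t<T$:*

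- *given the past, $\Psi_t\sim\rho_t(\cdot|X_t)$;*
- *the reward is within $\epsilon$ of the entry $\hat r_n$ of $\Psi_t$;*
- *given the past and $\Psi_t$, the law of $X_{t+1}$ is within $\epsilon$ in TV of the entry $\hat p_n$ of $\Psi_t$.*

*Then the normalized discounted return of the process is within $\delta/4$ of $\hat\eta_n(\rho)$.*

*Proof.* Couple the process with the folded network step by step. The two pairs $(X_t,\Psi_t)$ disagree with probability at most $t\epsilon$, so the expected rewards at time $t<T$ differ by at most $(t+1)\epsilon$. The total difference is at most

$$(1-\gamma)\sum_t\gamma^t(t+1)\epsilon+\gamma^T=\frac{\epsilon}{1-\gamma}+\gamma^T\le\frac\delta4.\qquad∎$$

*Proof of Lemma 4.5.* The states of $M^\flat$ are the pairs $(t,\tau)$ with $0\le t\le T$ and $\tau\in\mathcal T_t$. Its action set is $\mathcal S\times\mathcal A$, and its signal set is $\mathcal S$. It starts at $(0,\tau_0(s_0))$ with $s_0\sim\mu$.

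At $(t,\tau)$, the action $(s,a)$ is executed as follows. If $\tau_t(s)\ne\tau$, first replace $s$ by a fixed state of type $\tau$. Client $n$ then receives $r_n(s,a)$, draws $s'\sim P_n(\cdot|s,a)$ and emits the signal $s'$. It moves to $(t^+,\tau_{t^+}(s'))$, where $t^+=\min(t+1,T)$. The next state and the signal are the same functions of $s'$ for all clients, so $M^\flat\in\mathcal K$.

Let $\sigma$ be a history-dependent policy on $M$. In $M^\flat$, draw $s_0$ from $\mu$ conditioned on the observed initial type. For $t\ge1$, take $s_t$ to be the latest signal. Play $(s_t,a_t)$ with $a_t\sim\sigma(\cdot|s_0,a_0,\dots,s_t)$. This is a history-dependent policy, since $s_0$ is recorded in the first action. No replacement ever occurs, and each client obtains exactly $\eta_n(\sigma)$. Hence $F_{\rm his}(M^\flat)\ge F_{\rm his}(M)$.

Next, take any Markov policy on $M^\flat$. For $t<T$, let $\rho_t(\cdot|\tau)$ be the law of $\psi_t(s,a)$ for the action it plays at $(t,\tau)$, after replacement. By (1), this law is supported on $\tau$. By (2), Lemma C.1 applies to every client. Therefore

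$$F_{\rm mar}(M^\flat)\le\max_\rho\Phi(\hat\eta(\rho))+\delta/4.$$

Lemma C.1 also applies to the output $\pi$ on $M$, with $X_t=\tau_t(s_t)$ and $\rho=\hat\rho$. Together with (3), this gives

$$f(\pi)\ge\Phi(\hat\eta(\hat\rho))-\frac\delta4\ge\max_\rho\Phi(\hat\eta(\rho))-\frac\delta2\ge F_{\rm mar}(M^\flat)-\frac{3\delta}4.\qquad∎$$

## D Proof of Theorem 4.6

**(a)** Choose $M\in\mathcal K$ with $F_{\rm his}(M)\ge c$ and $F_\Pi(M)\le G_\Pi(c)+\delta/2$. Apply Lemma 4.3 with accuracy $\delta/2$, and use that $\Phi$ is 1-Lipschitz.

**(b)** If $F_\Pi\ge c+\delta$, then $F_{\rm his}\ge c+\delta$. If $F_\Pi<G_\Pi(c)$, then $F_{\rm his}<c$ by the definition of $G_\Pi$. It therefore suffices to approximate $F_{\rm his}$ within $\delta/3$.

Truncate the returns at time $T$, which costs at most $\delta/8$, and use the sequence form [12]. For every history $H=(s_0,a_0,\dots,s_t)$ with $t<T$ and every action $a$, introduce a variable $x(H,a)\ge0$. Impose

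$$\sum_ax((s_0),a)=1,\qquad\sum_{a'}x((H,a,s'),a')=x(H,a).$$

The feasible points are exactly the products of action probabilities along histories, over all history-dependent policies. Each truncated return is linear in $x$, and there are at most $T(|\mathcal S||\mathcal A|)^T$ variables.

Cover $[0,1]^N$ by a constant number of rational boxes of side at most $\delta/8$. Linear programming decides which boxes contain an achievable vector of truncated returns. The largest value of $\Phi$ at the center of such a box is within $\delta/4$ of $F_{\rm his}$.

**(c)** Fix a round $t$ and condition on the earlier rounds. Consider an empirical distribution on $\mathcal T_{t+1}$ built from

$$O\Big(\epsilon^{-2}\big(|\mathcal T_{t+1}|+\log(NT|\mathcal S||\mathcal A|/p)\big)\Big)$$

fresh samples. By Hoeffding's inequality and a union bound over subsets of $\mathcal T_{t+1}$, its TV error exceeds $\epsilon/2$ with probability at most $p/(NT|\mathcal S||\mathcal A|)$. Rounding adds at most $|\mathcal T_{t+1}|/D_t\le\epsilon/2$. So all reports satisfy (2) with probability at least $1-p$.

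On this event, Lemma 4.5, inequality (5) and monotonicity of $G_{\rm mar}$ give

$$f(\pi)+\delta\ge F_{\rm mar}(M^\flat)\ge G_{\rm mar}(F_{\rm his}(M^\flat))\ge G_{\rm mar}(F_{\rm his}(M)).$$

The resource bounds follow because the numbers of types, profiles and grid points depend only on $N,\gamma,\delta$.

**(d)** Put $\delta'=\delta/4$. Choose $M\in\mathcal K$ with $F_{\rm his}(M)-F_\Pi(M)\ge\Delta_\Pi-\delta'$, and let $c=F_{\rm his}(M)$. Then $G_\Pi(c)\le c-\Delta_\Pi+\delta'$.

Run the supposed algorithm on the networks of part (a) with accuracy $\delta'$. On satisfiable formulas its output has value at least $c-\Delta_\Pi+3\delta'$. On unsatisfiable formulas its output has value at most $c-\Delta_\Pi+2\delta'$. The value of a given policy can be computed to any fixed precision by truncation, so this decides 3-SAT. ∎

## E Proofs of Corollaries 5.1 and 5.2

In the examples here and in Appendix F, *win* and *lose* are absorbing states. The reward is 1 at *win* and 0 elsewhere, unless stated otherwise.

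*Proof of Corollary 5.1, part 1.* Let $\eta_n^*$ be the optimal return of client $n$ alone, and choose $n$ maximizing $q_n\eta_n^*$. An optimal stationary policy of this client satisfies

$$f\ge q_n\eta_n^*\ge\frac1N\sum_iq_i\eta_i^*\ge\frac{F_\Pi}N.$$

For hardness, let $q_{\min}=\min_nq_n$ and consider the following network with signals. Client $n$ moves from *start* to *middle* and emits the signal $n$. At *middle*, the action $i\in[N]$ leads to *win* with probability $\mathbf 1\{i=n\}\,q_{\min}/q_n$, and to *lose* otherwise.

Playing the signal gives $f=N\gamma^2q_{\min}$. Every Markov policy has $f=\gamma^2q_{\min}$. Lemma 4.3 with sufficiently small accuracy gives hardness for every ratio above $1/N$.

In the satisfiable case, consider the deterministic stationary policy on $M_\varphi$ that always uses $\ell^*(u)$ and a fixed message, and that decodes and plays $y$ at *middle*. It gives client $n$ the return $\gamma^2q_{\min}/q_n$, which is that client's optimum. So the promise holds. ∎

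*Proof of Corollary 5.1, part 2.* Client $n\in\{1,2\}$ moves from *start* to *alive* and emits the signal $n$. At *alive*, the action $n$ stays there, and the other action leads to *lose*. The reward is 1 at *alive* and 0 elsewhere. Then $F_{\rm his}=\gamma$.

Under a Markov policy, the two clients' probabilities of being alive at time $t+1$ have product at most $4^{-t}$. One of them is therefore at most $2^{-t}$, which gives

$$F_{\rm mar}\le(1-\gamma)t+2^{-t}.$$

Choose $t$ and then $\gamma$ so that this bound is at most $\delta/2$ and $\gamma\ge1-\delta/2$. Now apply Lemma 4.3 with accuracy $\delta/2$. ∎

*Proof of Corollary 5.2.* If all kernels coincide, the network is a single MDP and has an optimal stationary policy.

Otherwise, some tuple in $\mathcal K$ has an event whose probabilities $\beta_1,\dots,\beta_N$ are not all equal. By post-processing, $\mathcal K$ allows the tuple $(\mathrm{Bernoulli}(\beta_n))_n$, as well as every tuple of identical distributions. Let $\bar\beta=\sum_nq_n\beta_n$.

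Client $n$ moves from *start* to *middle* and emits $y\sim\mathrm{Bernoulli}(\beta_n)$. At *middle*, action 1 wins with probability $\beta_n$, and action 0 wins with probability $\bar\beta$. Every Markov policy has $f=\gamma^2\bar\beta$. Playing $a=y$ gives

$$\gamma^2\sum_nq_n\big(\beta_n^2+(1-\beta_n)\bar\beta\big)=\gamma^2\bar\beta+\gamma^2\sum_nq_n(\beta_n-\bar\beta)^2.$$

By (5) and the inequality $G_{\rm mar}(c)\ge c-\Delta_{\rm mar}$, we obtain $\Delta_{\rm mar}\ge\gamma^2\sum_nq_n(\beta_n-\bar\beta)^2>0$. ∎

## F Proof of Theorem 5.3

**Comparison with the averaged MDP.** For a stationary $\pi$, let $V_n^\pi$ be the normalized value function, and let $Q_n^\pi=(1-\gamma)r+\gamma P_nV_n^\pi$. Both take values in $[0,1]$. A bar denotes the $q$-average over clients, and $\bar A^\pi=\bar Q^\pi-\bar V^\pi$. Let $\eta_{\rm av}$ be the return in the MDP with kernel $\bar P$, which was also used in [11].

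The Bellman equations give $\|V_n^\pi-V_{n'}^\pi\|_\infty\le\gamma\kappa+\gamma\|V_n^\pi-V_{n'}^\pi\|_\infty$, so this norm is at most $\lambda$. We have $\bar Q^\pi=(1-\gamma)r+\gamma\bar P\bar V^\pi+\gamma e^\pi$, where

$$e^\pi=\frac12\sum_{n\ne n'}q_nq_{n'}(P_n-P_{n'})(V_n^\pi-V_{n'}^\pi).$$

Each difference $V_n^\pi-V_{n'}^\pi$ has oscillation at most $2\lambda$, so $\|e^\pi\|_\infty\le w\kappa\lambda$.

For any history-dependent $\sigma$, telescoping $\gamma^t\bar V^\pi(s_t)$ in the averaged MDP gives

$$\eta_{\rm av}(\sigma)-f(\pi)=\mathbb E_{\sigma,\bar P}\sum_t\gamma^t\big(\bar A^\pi-\gamma e^\pi\big)(s_t,a_t).$$

Therefore

$$\Big|\eta_{\rm av}(\sigma)-f(\pi)-\mathbb E_{\sigma,\bar P}\sum_t\gamma^t\bar A^\pi(s_t,a_t)\Big|\le w\lambda^2.\tag{9}$$

For $\sigma=\pi$ the expectation vanishes, so $|\eta_{\rm av}(\pi)-f(\pi)|\le w\lambda^2$. The argument is valid on countable state spaces. Apply it to the network whose states are the histories of $M$. That network satisfies the same TV bound, and every history-dependent policy is stationary on it. We obtain

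$$f(\sigma)\le\eta_{\rm av}(\sigma)+w\lambda^2\qquad\text{for every history-dependent }\sigma.\tag{10}$$

**Proof of (6).** We use the per-state regret argument of [7]. Fix $s$, and let $p_j\propto\exp(\alpha\sum_{i<j}g_i(s,\cdot))$. The exponential-weights bound [4, Theorem 2.2] states that for every $a$,

$$\sum_{j<J}\big(g_j(s,a)-\langle p_j,g_j(s,\cdot)\rangle\big)\le\frac{\log|\mathcal A|}\alpha+\frac{\alpha J}8.$$

With the critic first, $\pi_j(\cdot|s)=p_j$. With the actor first, $\pi_j(\cdot|s)=p_{j-1}$, where $p_{-1}=p_0$. Since $p_j\ge e^{-\alpha}p_{j-1}$, we have $\mathrm{TV}(p_j,p_{j-1})\le\alpha$, so the delay adds at most $\alpha J$ to the regret. For both orders and all $(s,a)$,

$$\frac1J\sum_{j<J}\bar A^{\pi_j}(s,a)\le3\sqrt{\frac{\log|\mathcal A|}J}+2\epsilon_Q.$$

Average (9) over $\pi=\pi_j$, add (10), and take the supremum over $\sigma$. This proves (6).

Taking $\epsilon_Q=0$ and $J\to\infty$ gives $\Delta_{\rm sta}\le2w\lambda^2$. The inequality $\Delta_{\rm mar}\le\Delta_{\rm sta}$ holds because stationary policies are Markov.

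**Proof of the lower bound in (7).** Choose a rational $\beta\in[x^{1/3},2x^{1/3}]$. Then $\beta<1$ and $\kappa<1/8$. The states are *blank*, $1,\dots,N$, *win* and *lose*. The process starts at *blank* with probability $1-\beta$, and at state $i$ with probability $\beta q_i$.

From *blank*, client $n$ moves to state $n$ with probability $\kappa$, moves to *lose* with probability $2\kappa$, and otherwise stays. From state $i$, it stays with probability $1-3\kappa$ and otherwise moves to *win* or *lose*. The probability of moving to *win* is

$$\kappa\big(\mathbf 1\{n\ne i\}+q_i+\beta\big)\ \text{ under action 0},\qquad\kappa\big(\mathbf 1\{n=i\}+1-q_i\big)\ \text{ under action 1}.$$

Both are at most $3\kappa$, and the network lies in $\mathcal K$. Switching from action 0 to action 1 changes the winning probability by $\kappa(2\cdot\mathbf 1\{n=i\}-2q_i-\beta)$. A winning transition at step $t$ is worth $\gamma^{t+1}$.

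Draw $n\sim q$. There are two ways to be at state $i$ at time $t$, and their probabilities do not depend on the policy.

- The process started at $i$. This has probability $q_i\mathsf a_t$, where $\mathsf a_t=\beta(1-3\kappa)^t$. On this event $n\sim q$, so the switch changes the winning probability by $-\beta\kappa$ on average.

- The process started at *blank*. This has probability $q_i\mathsf b_t$, where $\mathsf b_t=(1-\beta)\kappa t(1-3\kappa)^{t-1}$. On this event $n=i$, so the switch changes it by $\kappa(2(1-q_i)-\beta)$.

We measure gains relative to always playing action 0. The history-dependent policy that plays action 1 exactly when it started at *blank* gains

$$\sum_t\gamma^{t+1}\kappa\,\mathsf b_t(2w-\beta)=\frac{(1-\beta)(2w-\beta)}{(1+3\lambda)^2}\,\lambda^2\ge(2w-3\beta-12x)\lambda^2.$$

The last step uses $1-\beta-6x\le(1-\beta)/(1+3\lambda)^2\le1$ and $w\le1$.

A Markov policy must use the same action distribution on both events. Its gain is therefore at most

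$$\sum_t\gamma^{t+1}\kappa\,(2\mathsf b_t-\beta\mathsf a_t)_+\le\sum_t\gamma^{t+1}\kappa\,\frac{\mathsf b_t^2}{\beta\mathsf a_t}\le\frac{2\kappa^3}{\beta^2}\sum_t\gamma^{t+1}t^2\le\frac{4x}{\beta^2}\lambda^2.$$

Here we used $2y-y'\le y^2/y'$ for $y'>0$, then $(1-3\kappa)^{t-2}\le2$ for $t\ge1$, and finally $\sum_t\gamma^{t+1}t^2\le2\gamma^2/(1-\gamma)^3$.

Subtracting the two gains gives

$$\Delta_{\rm mar}\ge\big(2w-3\beta-12x-4x/\beta^2\big)\lambda^2.$$

Since $x<1/8$, we have $3\beta\le6x^{1/3}$, $12x\le3x^{1/3}$ and $4x/\beta^2\le4x^{1/3}$. This proves (7). ∎
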